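# An Exact Condition for Model Selection Consistency of Mixtures of $g$-Priors in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Clyde (2018) showed that several mixtures of $g$-priors are consistent for model selection in generalized linear models (GLMs) with a fixed number of predictors. We let the number $p$ of predictors and the size $s$ of the true model grow with $n$, and we find the exact order of the posterior odds against the true model. Under conditions on the design and the signal, this order is $R\{(s+1)\log(ep)/N\}^{1/2}$. Here $R$ is the prior odds of adding one predictor to the true model, and $N$ is the prior scale of $g$ plus the total signal strength. Consistency holds if and only if this quantity tends to zero. With the Beta-Binomial$(1,1)$ model prior, for example, the robust and intrinsic priors are consistent exactly when $(s+1)^3\log(ep)=o(n)$. The results cover logistic, probit and Poisson regression. They hold both for exact marginal likelihoods and for their closed form approximations.

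## 1 Introduction

Mixtures of Zellner's $g$-priors are a common default in Bayesian variable selection. In linear models they give tractable marginal likelihoods and avoid the paradoxes of a fixed $g$ (Liang et al., 2008). Model selection consistency is one of the criteria used to choose among them (Bayarri et al., 2012).

Li and Clyde (2018) extended these priors to GLMs and derived closed form approximate marginal likelihoods, which define their criterion CHIC. Their Theorem 1 gives consistency of the robust, intrinsic and confluent hypergeometric (CH) priors and of local empirical Bayes (EB), with exceptions when the null model is true. Wu et al. (2016) treat a related $g$-prior. In the theorem of Li and Clyde, $p$ and the true coefficients are fixed. The prior on models then plays no role, and consistency does not distinguish among the priors that they recommend.

For growing $p$, more is known in normal linear models. Moreno et al. (2015) take a fixed true model and $p=O(n^b)$. They find a transition at $b=1/2$ under Bernoulli model priors, and consistency for all $b\le1$ under the Beta-Binomial$(1,1)$ prior. Yang and Womack (2019) let the true model grow. They observe that consistency restricts its dimension and that averages of Bayes factors are heavy tailed. These are the closest antecedents of the condition found here.

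For high-dimensional GLMs, the results that we know of are sufficient conditions for other priors. Barber et al. (2016) use a uniform Laplace approximation. Lee et al. (2025) treat a fractional posterior with an empirical prior under $s^3\log p=o(n)$. Li and Lu (2026) treat spike-and-slab priors, and for fixed-design logistic and Poisson regression they require $s^2\log p=o(n)$ and $s^3=o(n\log p)$. The last two papers assume that the prior on model size decays by a power of $p$ at each step. This excludes the uniform and Beta-Binomial$(1,1)$ priors with which mixtures of $g$-priors are usually paired.

In this article we give a necessary and sufficient condition, and the exact rate, for mixtures of $g$-priors in GLMs. The theorem covers both default and sparsity-inducing model priors. For canonical links and priors with $g$ of order $n$, its sufficiency part needs only $s^2\log p=o(n)$ and allows candidate models of size $o(n/\log p)$.

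Section 2 defines the marginal likelihoods, and Section 3 describes the priors. Section 4 states the main theorem, which Section 5 illustrates. Section 6 discusses its limits. All proofs are in Appendix A.

## 2 $g$-Priors in High-Dimensional Generalized Linear Models

Let $Y_1,\dots,Y_n$ be independent, with log likelihood $\ell(\eta)=\sum_i\ell_i(\eta_i)$, where $\ell_i(t)=\log f(Y_i\mid t)$. The predictors $x_1,\dots,x_p\in\mathbb R^n$ are nonrandom. A model $M\subset\{1,\dots,p\}$ restricts $\eta=\alpha\mathbf 1+X_M\beta_M$ to $V_M=\operatorname{span}\{\mathbf 1,x_l:l\in M\}$. The candidate models are those with $|M|\le m$, where $1\le m\le p$.

The true linear predictor is $\eta^*=\alpha^*\mathbf 1+X_T\beta^*$, with $s=|T|\le m$. Put
$$\bar s=s+1,\qquad \beta_{\min}=\min_{l\in T}|\beta_l^*|,\qquad \lambda=\min_{a\in\mathbb R}\|\eta^*-a\mathbf 1\|^2 ,$$
with $\beta_{\min}=\infty$ if $T=\emptyset$. All these quantities may depend on $n$. Norms without subscripts are Euclidean, and $c,C$ denote positive constants. For a model $M$ we always write
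$$k=|M|,\qquad d=|M\setminus T|,\qquad j=|T\setminus M|.$$

### 2.1 Exact and Approximate Marginal Likelihoods

Let $\hat\eta_M$ be the maximum likelihood estimate (MLE) in $V_M$, and let $\hat\ell_M=\ell(\hat\eta_M)$. With the weights $\hat w_i=-\ell_i''(\hat\eta_{M,i})$, define
$$J_M=\sum_i\hat w_i,\qquad q_M(\eta)=\min_{a\in\mathbb R}\sum_i\hat w_i(\eta_i-a)^2,\qquad Q_M=q_M(\hat\eta_M).$$
Then $q_M(X_M\beta)=\beta^T\mathcal J_M\beta$, where $\mathcal J_M$ is the observed information for the slopes, and $Q_M$ is the Wald statistic. The prior of Li and Clyde is
$$p(\alpha)\propto1,\qquad \beta_M\mid g\sim \mathrm N(0,g\mathcal J_M^{-1}),\qquad u=1/(1+g)\sim\pi_k. \tag{1}$$

Up to a factor common to all models, the marginal likelihood is
$$p(Y\mid M)=e^{\hat\ell_M}J_M^{-1/2}\,\Theta_M. \tag{2}$$
The *exact* value has $\Theta_M=\int I_M(g)\,\pi_k(du)$, where
$$I_M(g)=(2\pi)^{-\frac{k+1}2}g^{-\frac k2}\int_{V_M}\exp\Big\{\ell(\hat\eta_M+x)-\hat\ell_M-\frac{q_M(\hat\eta_M+x)}{2g}\Big\}\,d_Mx \tag{3}$$
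and $d_Mx$ is volume for the inner product $\sum_i\hat w_ix_ix_i'$. The *CHIC* approximation has $\Theta_M=\Psi_k(Q_M)$, where
$$\Psi_k(Q)=\int u^{k/2}e^{-uQ/2}\,\pi_k(du). \tag{4}$$
Local EB replaces the integral in (4) by $\sup_{0<u\le1}u^{k/2}e^{-uQ/2}$.

### 2.2 Assumptions on the Likelihood and the Design

**(A1)** One of the following holds.

- *Canonical case:* up to a term free of $t$, $\ell_i(t)=Y_it-b(t)$, where the cumulant function $b$ is finite on $\mathbb R$, $b''>0$ and $|b'''|\le Cb''$.
- *Non-canonical case:* the response has finitely many possible values $y$, and each $t\mapsto\log f(y\mid t)$ is $C^4$ with second derivative in $[-C,0)$.

**(A2)** $\|x_l\|_\infty\le C$ for all $l$, and $\|\eta^*\|_\infty\le C$. Every $v=\theta_0\mathbf 1+\sum_l\theta_lx_l$ with at most $2m$ nonzero slopes satisfies
$$cn\|\theta\|^2\le\|v\|^2\le C\|v\|_1^2/n .$$

The canonical case includes logistic regression, Poisson regression, and normal regression with known variance. The non-canonical case includes probit regression.

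The first inequality in (A2) is a sparse eigenvalue condition. By Cauchy–Schwarz, the second follows from $\|v\|_3^3\le C\|v\|^3/\sqrt n$, a third moment condition of the kind used by Barber et al. (2016) and Li and Lu (2026). For fixed $p$, the second inequality follows from the rest of (A2).

## 3 Priors on $g$ and on Models

### 3.1 The Scale of a Mixture

We attach to the priors $\pi_k$ a scale $G\ge1$ and put
$$N=G+\lambda .$$
Let $\mathbb E_{k,Q}$ denote expectation under the law proportional to $u^{k/2}e^{-uQ/2}\pi_k(du)$.

**(A3)** $(\bar s^2+m)\log(ep)=o(\min\{n,N\})$. In the non-canonical case, also $\bar s\,m\log^2(ep)=o(n)$.

**(A4)** For every $A>1$ there are $c,C$ such that, for large $n$, all $k\le2m$ and all $0\le Q\le An$:

- (a) $\mathbb E_{k,Q}\exp\{c(G+Q)u\}\le e^{C(k+1)}$;
- (b) $c\le\{N/(k+1)\}^{1/2}\,\Psi_{k+1}(Q)/\Psi_k(Q)\le C$ whenever $N/A\le G+Q\le AN$.

Informally, (A4) says that the posterior of $g$ in a model of size $k$ has scale $N/(k+1)$.

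### 3.2 Special Cases

**Proposition 1.** *Under (A2) and (A3), condition (A4) holds for the following priors.*

1. *The CH prior $\pi(du)\propto u^{a/2-1}(1-u)^{b/2-1}e^{-ru/2}du$, with $G=b+r$. Here $a>0$ is fixed, while $b\ge2$ and $r\ge0$ may depend on $n$.*
2. *The robust, intrinsic, Beta-prime and Zellner–Siow priors, with $G=n$.*
3. *The hyper-$g/n$ prior, with $G=1$, provided that $\lambda\asymp n$.*

Appendix A.2 recalls these priors and gives the proof. Case 1 contains the hyper-$g$ prior and the uniform prior on $u$ (both with $G=2$), the ZS adapted prior ($G\asymp n$), and the benchmark prior ($G\asymp\max\{n,p^2\}$).

Within this class, CHIC remains accurate as the dimension grows.

**Proposition 2.** *Under (A1)–(A4), with probability tending to one, every candidate model has a unique MLE. The ratio of the exact marginal likelihood to its CHIC approximation tends to one in probability, uniformly over candidate models $M\supset T$ with $|M|\le2\bar s$.*

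The proof, in Appendix A.4, bounds the Laplace error by the Brascamp–Lieb inequality. The scale $k^2/n$ that appears there is familiar from other work on Laplace approximation (Katsevich, 2023).

### 3.3 Priors on Models

Give each candidate $M$ prior probability proportional to $\omega_{|M|}$, where $\omega_0,\dots,\omega_p>0$. Put
$$R_d=\binom{p-s}{d}\frac{\omega_{s+d}}{\omega_s},\qquad R=R_1 ,$$
with $R=0$ if $s=p$.

**(A5)** $R_d^{1/d}\le C(R/d+\min\{1,R\})$ for $1\le d\le\min\{m,p-s\}$, and $\omega_k/\omega_{k+1}\le(epN)^C$ for $k<p$.

For a Bernoulli prior with inclusion probability at least $(ep)^{-C}$, this holds because $R_d\le R^d/d!$. The uniform prior is the case $R=p-s$.

For the Beta-Binomial$(1,b)$ prior with $1\le b\le p^C$, we have $R=\bar s(p-s)/(p-s-1+b)$. For the prior $\omega_k=p^{-ak}/\binom pk$ with $a\ge0$, we have $R=\bar sp^{-a}$. In both cases $R\le\bar s$ and $R_d\le\binom{s+d}d(R/\bar s)^d$. Thus $R_d^{1/d}\le e(R/d+R/\bar s)$, and (A5) holds.

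## 4 Model Selection Consistency

Let $\mathcal O_n=\{1-p(T\mid Y)\}/p(T\mid Y)$ be the posterior odds against the true model. Define
$$\Delta=R\Big\{\frac{\bar s\log(ep)}N\Big\}^{1/2},\qquad \bar\Delta=\Delta+\min\{1,R\}\Big\{\frac{m\log(ep)}N\Big\}^{1/2},\qquad L=\log(epN). \tag{5}$$
By (A3), $\bar\Delta\to0$ if and only if $\Delta\to0$.

The sharp lower bound needs the inactive predictors to be weakly correlated on average. Let $\varrho_{ll'}$ be the partial correlation of $x_l$ and $x_{l'}$ given $V_T$, in the inner product with weights $w_i=-\mathbb E\ell_i''(\eta_i^*)$.

**(A6)** $\bar s\log^3(ep)=O(n)$, and $(p-s)^{-2}\sum_{l,l'\notin T}(ep)^{\gamma|\varrho_{ll'}|}=O(1)$ for some $\gamma>0$.

**Theorem 1.** *Assume (A1)–(A5), and use either the exact or the CHIC marginal likelihoods.*

1. *There is a constant $C_0$ such that, if $\Delta\to0$ and*
$$n\beta_{\min}^2\ge C_0L\Big\{1+\frac{\log(ep)}{\log(1/\bar\Delta)}\Big\}, \tag{6}$$
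*then $\mathcal O_n=O_P\{\Delta+1/(pN)\}$.*
2. *If $s<m$, then $\Delta/\sqrt{\log(ep)}=O_P(\mathcal O_n)$. If (A6) also holds, then $\Delta=O_P(\mathcal O_n)$.*

*Both parts hold for local EB, with $G=1$ and with (A4) omitted.*

The proof is in Appendix A.5. When $\Delta\to0$, the braces in (6) are eventually at most $2\log(ep)$. This gives the following characterization.

**Corollary 1.** *Assume (A1)–(A6), $s<m$ and $n\beta_{\min}^2\ge2C_0L\log(ep)$. Then*
$$p(T\mid Y)\xrightarrow{P}1\quad\Longleftrightarrow\quad R^2(s+1)\log(ep)=o(G+\lambda).$$
*If $\Delta\to\infty$, then $p(T\mid Y)\xrightarrow{P}0$.*

**Table 1.** Necessary and sufficient conditions for consistency, under the assumptions of Corollary 1.

| Prior on $g$ | Uniform model prior | Beta-Binomial$(1,1)$ |
|---|---|---|
| Robust, intrinsic, Beta-prime, Zellner–Siow, ZS adapted; hyper-$g/n$ if $\lambda\asymp n$ | $(p-s)^2\bar s\log(ep)=o(n)$ | $\bar s^3\log(ep)=o(n)$ |
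| Hyper-$g$, uniform on $u$, local EB | $(p-s)^2\bar s\log(ep)=o(\lambda)$ | $\bar s^3\log(ep)=o(\lambda)$ |
| Benchmark | $(p-s)^2\bar s\log(ep)=o(n+p^2)$ | $\bar s^3\log(ep)=o(n+p^2)$ |

Suppose that $p$, $\beta^*$ and the model prior are fixed, and that $G=O(n)$. Then (A3) reduces to $N\to\infty$, which means that $T\ne\emptyset$ or $G\to\infty$. For the likelihoods and priors considered here, this recovers the positive statements in Theorem 1 of Li and Clyde. When $s<m$, it adds that the odds have exact order $N^{-1/2}$.

At the other extreme, take $G=n$, $\log n=O(\log p)$, and the model prior $\omega_k=p^{-ak}/\binom pk$ with $a>1$, as in Li and Lu (2026). Then $\bar\Delta=O(p^{1-a})$, and (6) becomes $n\beta_{\min}^2\ge C\log p$. This is the signal order that they and Lee et al. (2025) require. For canonical links, Theorem 1 attains it under $s^2\log p=o(n)$, with no cubic condition on $s$.

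## 5 Examples

### 5.1 A Growing True Model

Consider logistic regression with $p=n$, $m=\lfloor\sqrt n\rfloor$ and the Beta-Binomial$(1,1)$ prior. Let $\alpha^*=0$, $s=\lfloor n^a\rfloor$ with $0<a<1/2$, and $\beta^*_l=1/s$ for $l\in T$. Let the design entries be independent random signs.

With probability tending to one, (A2) holds and $\lambda\asymp n^{1-a}$, by Khintchine's and Bernstein's inequalities and a net argument. Hoeffding's inequality, applied to one column given the others, gives $\max_{l\ne l'}|\varrho_{ll'}|=O(\sqrt{\log n/n})$, so (A6) holds too. Corollary 1 gives the following.

- The robust and intrinsic priors are consistent for $a<1/3$, while $p(T\mid Y)\to0$ for $1/3\le a<1/2$.
- The hyper-$g$ prior is consistent for $a<1/4$, while $p(T\mid Y)\to0$ for $1/4\le a<1/3$.
- The benchmark prior is consistent for all $a<1/2$.

The failures at $a=1/3$ and $a=1/4$ are due to the logarithm in $\Delta$.

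### 5.2 The Hyper-$g/n$ Prior under the Null Model

For fixed $p$, the hyper-$g/n$ prior is usually grouped with the robust prior. In growing dimension the two can differ sharply, which is why Proposition 1 treats them separately.

**Proposition 3.** *Assume (A1) and (A2), with $T=\emptyset$, $m=p$ and the uniform model prior. Let $(1+\epsilon)\log_2n\le p\le n^{1/5}$ for some fixed $\epsilon>0$. For both exact and CHIC marginal likelihoods, $p(T\mid Y)$ tends in probability to one under the robust prior and to zero under the hyper-$g/n$ prior.*

The proof is in Appendix A.6.

## 6 Conclusion

In the range studied here, the prior on $g$ affects consistency only through $G+\lambda$, and the prior on models only through $R$. The Beta-Binomial$(1,1)$ prior reduces the effect of $p$ to a logarithm, but it does not correct for a growing true model. A Bernoulli prior with inclusion probability $1/p$ has $R=O(1)$, so it always gives $\Delta\to0$ under (A3).

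The theorem has several limits. It assumes known dispersion, and (A1) allows fewer links than Li and Clyde consider for fixed $p$. It assumes a bounded true linear predictor and a cap on model size, neither of which Li and Lu (2026) need for logistic regression. Without (A6), the necessary and the sufficient conditions on $\Delta$ differ by a factor $\sqrt{\log(ep)}$. Finally, we have not shown that the second term in (6) is needed.

## Appendix A: Theoretical Results and Proofs

### A.1 Conventions and a High-Probability Event

Statements hold for large $n$. All $o(\cdot)$ bounds are nonrandom and uniform over $\mathcal M=\{M:d\le m\}$. This class contains $M$ and $M\cup T$ for every candidate $M$. Let $t_n\to\infty$ and put
$$\Lambda=\log(ep)+t_n,\qquad \rho=t_n\bar s^2/n,\qquad H(r)=\min\{r^2,\sqrt n\,r\}.$$
We take $t_n$ so slow that (A3) holds with $t_n\Lambda$ in place of $\log(ep)$. In particular, $\rho\Lambda\to0$. Constants do not depend on $t_n$. The entrywise product is written $\circ$.

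By (A1), on each bounded interval $-\ell_i''$ lies between positive constants, and the third and fourth derivatives of $\ell_i$ are bounded, whatever the value of $Y_i$. By (A2), if $|M|\le2m$ and $v\in V_M$ has coefficient vector $\theta$, then
$$\|\theta\|\le C\|v\|/\sqrt n,\qquad\|v\|_\infty\le C\{(|M|+1)/n\}^{1/2}\|v\|. \tag{7}$$
So the orthogonal projection onto any subspace of $V_M$ has diagonal entries at most $C(|M|+1)/n$. Let $P$ be the projection onto $V_T$. Then $\|Pr\|\le C(\bar s/n)^{1/2}\|r\|_1$ for all $r$.

Put $\varepsilon_i=\ell_i'(\eta_i^*)$, $W=\operatorname{diag}(w_i)$ and $\xi_i=\ell_i''(\eta_i^*)+w_i$. Then $\mathbb E\varepsilon_i=0$, $\mathbb E\varepsilon_i^2=w_i\asymp1$, and $\mathbb Ee^{t\varepsilon_i}\le e^{Ct^2}$ for $|t|\le1$. The $\xi_i$ are bounded and centered, and they vanish in the canonical case.

For $l\notin T$, let $z_l$ be the residual of $x_l$ after $W$-orthogonal projection onto $V_T$. By (7), $\|z_l\|\asymp\sqrt n$ and $\|z_l\|_\infty\le C\sqrt{\bar s}$. For $M\supset T$, put $Z_M=\operatorname{span}\{z_l:l\in M\setminus T\}$. Then $V_M=V_T\oplus Z_M$, and both components of a vector $v$ have norm at most $C\|v\|$.

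Let $\delta^\circ\in V_T$ solve $P(\varepsilon-W\delta^\circ)=0$. Let $\mathcal E_n$ be the event on which the following hold.

- (E1) $\|P\varepsilon\|^2\le t_n\bar s$ and $\|\delta^\circ\|_4^4\le\rho$.
- (E2) $|z_l^T\varepsilon|\le C\sqrt{n\Lambda}$ for $l\notin T$, and each slope of $\delta^\circ$ has absolute value at most $C\sqrt{\Lambda/n}$.
- (E3) $\|P(\xi\circ z_l)\|\le C\sqrt{\bar s\Lambda}$ for $l\notin T$, and $\|P\operatorname{diag}(\xi)P\|_{\rm op}\le C\sqrt{\bar s\Lambda/n}$.

**Lemma 1.** *For $C$ large enough, $\Pr(\mathcal E_n)\to1$.*

*Proof.* We have $\mathbb E\|P\varepsilon\|^2\le C\bar s$. Each $\delta_i^\circ$ equals $r^T\varepsilon$ with $\|r\|^2\le C\bar s/n$, so $\mathbb E\|\delta^\circ\|_4^4\le C\bar s^2/n$. Markov's inequality gives (E1).

Each of the $p$ variables in (E2) equals $r^T\varepsilon$ with $\|r\|_\infty\le C(\bar s/n)^{1/2}\|r\|$. For the slopes, $r\in V_T$ and $\|r\|^2\le C/n$. Since $\bar s\Lambda/n\to0$, Chernoff's bound applies with parameter $\sqrt\Lambda/\|r\|$. It gives $\Pr(|r^T\varepsilon|>C\sqrt\Lambda\|r\|)\le2e^{-\Lambda}$, and $pe^{-\Lambda}\to0$.

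For (E3), $\mathbb E\|P(\xi\circ z_l)\|^2\le C\sum_iP_{ii}z_{li}^2\le C\bar s$. Changing $\xi_i$ changes this norm by at most $CP_{ii}^{1/2}|z_{li}|$. The bounded differences inequality and a union bound give the first claim.

The second claim uses the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For independent centered symmetric $D\times D$ matrices with $X_i^2\preceq A_i^2$, the $A_i$ being nonrandom, it states that
$$\Pr\Big(\big\|\textstyle\sum_iX_i\big\|_{\rm op}\ge t\Big)\le2D\exp\Big\{-t^2\big/\big(8\big\|\textstyle\sum_iA_i^2\big\|_{\rm op}\big)\Big\}.$$
Apply it on $V_T$ to $X_i=\xi_iP_iP_i^T$, where $P_i$ is the $i$th column of $P$. Here $D=\bar s\le p+1$ and $\sum_iA_i^2\preceq C(\bar s/n)P$. ∎

### A.2 Proof of Proposition 1

The Zellner–Siow prior has density proportional to $u^{-1/2}(1-u)^{-3/2}e^{-nu/\{2(1-u)\}}$. Under the hyper-$g/n$ prior, $g$ has density $(2n)^{-1}(1+g/n)^{-3/2}$, so $u$ has density proportional to $u^{-1/2}\{1+(n-1)u\}^{-3/2}$.

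For these two priors and the CH prior, the density under $\mathbb E_{k,Q}$ is proportional to $u^{x-1}e^{-f(u)}$ with $x\asymp k+1$. Differentiation gives
$$f'\ge(G+Q-3)/2\ \text{ on }(0,1),\qquad f'\le CN\ \text{ on }(0,\tfrac12]\ \text{ if }G+Q\le AN.$$
For the hyper-$g/n$ prior, the second bound uses $N\asymp n$.

If $G+Q\le6$, then (a) is trivial. Otherwise, by monotone likelihood ratio, $u$ is stochastically smaller than a Gamma variable with shape $x$ and rate $(G+Q)/4$. This gives (a). Since $\Psi_{k+1}/\Psi_k=\mathbb E_{k,Q}\sqrt u$, it also gives the upper bound in (b).

Similarly, $u$ is stochastically larger than a Gamma variable with shape $x$ and rate $CN$, conditioned to be at most $1/2$. Because $x=o(N)$, the conditioning event has probability tending to one. The Paley–Zygmund inequality then gives $u\ge cx/N$ with probability at least $c$. This proves the lower bound in (b).

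The Beta-prime prior is the CH prior with $a=1/2$, $b=n-k-3/2$ and $r=0$. So (a) holds, and $\mathbb E_{k,Q}\sqrt u\ge c\sqrt{(k+1)/n}$. Since $d\pi_{k+1}/d\pi_k\asymp(1-u)^{-1/2}$, we have $\Psi_{k+1}/\Psi_k\asymp\mathbb E_{k,Q}\sqrt{u/(1-u)}$. Integration by parts gives
$$x=\mathbb E_{k,Q}\{uf'(u)\}\ge(b/2-1)\,\mathbb E_{k,Q}\{u/(1-u)\},$$
and (b) follows.

The robust prior is $u=u_k(\nu)=(k+1)\nu/(n+1)$ with $\nu\sim\mathrm{Beta}(\frac12,1)$. The intrinsic prior is $u_k(\nu)=(k+1)\nu/\{n+(k+1)\nu\}$ with $\nu\sim\mathrm{Beta}(\frac12,\frac12)$. In both cases $u\le(k+1)/n$, which gives (a). Also $1\le u_{k+1}/u_k\le(k+2)/(k+1)$ and $u_{k+1}-u_k\le1/n$. Hence $\Psi_{k+1}/\Psi_k\asymp\mathbb E_{k,Q}\sqrt u$.

The tilt $u_k^{k/2}e^{-u_kQ/2}$ is of constant order if $k=0$, and it increases on $\nu\le1/(2A)$ if $k\ge1$. So the tilted probability of $\nu>1/(4A)$ is at least $c$. This proves (b). ∎

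### A.3 Asymptotic Behavior of the MLEs

**Lemma 2.** *For each $A$ there is $c>0$ such that, if $\|\eta\|\le A\sqrt n$ and $v\in V_M$ with $|M|\le2m$, then*
$$\ell(\eta+v)\le\ell(\eta)+\nabla\ell(\eta)^Tv-cH(\|v\|).$$

*Proof.* Let $S=\{i:|\eta_i|\le B\}$. Then $|S^c|\le A^2n/B^2$, so $\sum_{i\notin S}|v_i|\le(A/B)\sqrt n\|v\|$. For a large constant $B$, (A2) gives $\sum_{i\in S}|v_i|\ge c\sqrt n\|v\|$.

The first order Taylor remainder of $-\ell_i$ is nonnegative for all $i$, and it is at least $c\min\{v_i^2,|v_i|\}$ for $i\in S$. The function $\min\{t^2,|t|\}$ is within constant factors of Huber's convex function. Jensen's inequality completes the proof. ∎

From now on, pathwise statements are made on $\mathcal E_n$.

**Lemma 3.** *The MLE $\hat\eta_T$ exists. With $\delta=\hat\eta_T-\eta^*$ and $\hat\varepsilon=\nabla\ell(\hat\eta_T)$,*
$$\|\delta\|^2\le Ct_n\bar s,\qquad\|\delta\|_\infty^2+\|\delta\|_4^4\le C\rho,\qquad\max_{l\in T}|\hat\beta_{T,l}-\beta_l^*|\le C\sqrt{\Lambda/n}.$$
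*For $M\in\mathcal M$ and $v\in V_{M\cup T}$, we have $|\hat\varepsilon^Tv|\le C\sqrt{d\Lambda}\,\|v\|$.*

*Proof.* Lemma 2 at $\eta^*$ and (E1) give existence and the bound on $\|\delta\|$. Then (7) bounds $\|\delta\|_\infty$. By Taylor's theorem,
$$\hat\varepsilon=\varepsilon-W\delta+\xi\circ\delta+r,\qquad|r_i|\le C\delta_i^2 .$$
Since $P\hat\varepsilon=0$, (E3) gives $\|\delta-\delta^\circ\|\le C(\sqrt{\rho\Lambda}+\|\delta\|_4^2)$. By (7), $\|a\|_4\le C(\bar s/n)^{1/4}\|a\|$ for $a\in V_T$. Therefore
$$\|\delta\|_4\le\rho^{1/4}+C(\bar s/n)^{1/4}\big(\sqrt{\rho\Lambda}+\|\delta\|_4^2\big).$$
As $(\bar s/n)^{1/4}\|\delta\|_4\le C\sqrt\rho\to0$, the last term can be absorbed on the left. Thus $\|\delta\|_4\le C\rho^{1/4}$ and $\|\delta-\delta^\circ\|=o(1)$. The bound on the slopes follows from (E2) and (7).

For $l\notin T$, we have $z_l^TW\delta=0$, so
$$|x_l^T\hat\varepsilon|=|z_l^T\hat\varepsilon|\le|z_l^T\varepsilon|+\|P(\xi\circ z_l)\|\,\|\delta\|+C\|z_l\|\,\|\delta\|_4^2\le C\sqrt{n\Lambda}.$$
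The coefficients of $v$ on $M\setminus T$ have $\ell_1$ norm at most $C\sqrt{d/n}\,\|v\|$. This gives the last claim. ∎

Let $D_i(t)$ be the first order Taylor remainder of $-\ell_i$ at $\hat\eta_{T,i}$, and put
$$D(v)=\sum_iD_i(v_i)=\hat\varepsilon^Tv-\ell(\hat\eta_T+v)+\hat\ell_T,\qquad K(v)=\mathbb E\{\ell(\eta^*)-\ell(\eta^*+v)\}.$$
For all $t,x\in\mathbb R$ and $v\in\mathbb R^n$,
$$-\ell_i''(\hat\eta_{T,i}+t+x)\le Ce^{C|x|}\{1+D_i(t)\},\qquad K(v)\le C\{D(v)+\|v\|^2\}. \tag{8}$$
In the non-canonical case these hold because $\ell_i''$ is bounded. In the canonical case both follow from $b''(t+x)\le e^{C|x|}b''(t)$. For the first, when $|t|>2$, keep only the part of the integral form of $D_i(t)$ at distance between 1 and 2 from $t$. This gives $D_i(t)\ge cb''(\hat\eta_{T,i}+t)$.

**Lemma 4.** *Every $M\in\mathcal M$ has a unique MLE. With $v_M=\hat\eta_M-\hat\eta_T$,*
$$\|v_M\|\le C\sqrt n,\qquad J_M\asymp n,\qquad\hat\ell_M-\hat\ell_T\le Cd\Lambda-c\|v_M\|^2. \tag{9}$$
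*If $M\supset T$, then $\|v_M\|^2+D(v_M)\le Cd\Lambda$. If $n\beta_{\min}^2\ge C\Lambda$, then $\|v_M\|^2\ge cjn\beta_{\min}^2$.*

*Proof.* On $V_{M\cup T}$, Lemmas 2 and 3 give
$$\ell(\hat\eta_T+v)-\hat\ell_T\le C\sqrt{d\Lambda}\,\|v\|-cH(\|v\|).$$
As $d\Lambda=o(n)$, the MLE exists. It is unique by strict concavity.

Next, $\hat\ell_M\ge\ell(0)=\hat\ell_T-D(-\hat\eta_T)\ge\hat\ell_T-Cn$. Hence $\|v_M\|\le C\sqrt n$ and $D(v_M)\le Cn$. Then $H(\|v_M\|)\ge c\|v_M\|^2$, which gives the last bound in (9). At least half the entries of $\hat\eta_M$ are bounded by a constant, so $J_M\ge cn$. By (8), $J_M\le Cn$.

The claim for $M\supset T$ follows from $\hat\ell_M\ge\hat\ell_T$. Finally, for $l\in T\setminus M$, the coefficient of $x_l$ in $v_M$ is $-\hat\beta_{T,l}$. By Lemma 3 its absolute value is at least $\beta_{\min}/2$. Now apply (7). ∎

### A.4 The Factor $\Theta_M$ and Proof of Proposition 2

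Write $q(\eta;\eta')=\min_a\sum_i\{-\ell_i''(\eta_i')\}(\eta_i-a)^2$, so that $q_M(\eta)=q(\eta;\hat\eta_M)$.

**Lemma 5.** *If $\|\eta^\circ\|_\infty\le A$, then for all $\eta$ and $\eta'$,*
$$q(\eta;\eta')^{1/2}\ge q(\eta^\circ;\eta^\circ)^{1/2}-C\|\eta-\eta^\circ\|-C\|\eta'-\eta^\circ\|.$$

*Proof.* Let $\sigma_i=\{-\ell_i''(\eta_i^\circ)\}^{1/2}$ and $\sigma_i'=\min[\sigma_i,\{-\ell_i''(\eta_i')\}^{1/2}]$. Then $0\le\sigma_i-\sigma_i'\le C|\eta_i'-\eta_i^\circ|$, and
$$q(\eta;\eta')^{1/2}\ge\min_a\|\sigma'\circ(\eta^\circ-a\mathbf 1)\|-C\|\eta-\eta^\circ\|.$$
The minimum is attained with $|a|\le A$. For such $a$, replacing $\sigma'$ by $\sigma$ changes the norm by at most $C\|\eta'-\eta^\circ\|$. ∎

Call $Q$ *regular* if $Q=O(n)$ and $G+Q\asymp N$. Since $Q_T\asymp\min_a\|\hat\eta_T-a\mathbf 1\|^2$ and $\|\delta\|^2=o(N)$, the value $Q_T$ is regular.

**Lemma 6.** *If $Q$ is regular, $k\le2m$, $r\ge0$ and $\sqrt{Q'}\ge\sqrt Q-r$, then*
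$$\log\frac{\Psi_k(Q')}{\Psi_k(Q)}\le C(k+1)\min\Big\{1,\frac r{\sqrt N}\Big\}+o(\min\{r^2,n\})\,1\{r^2>cN\}.$$
*Moreover, $\Psi_k(Q)\ge e^{-o(N)}$.*

*Proof.* Since $\Psi_k$ is nonincreasing, we may assume $Q'\le Q$. By (A4a), Jensen's inequality and $u\le1$,
$$0\le-(\log\Psi_k)'(t)=\tfrac12\mathbb E_{k,t}u\le\frac{C(k+1)}{G+t+k+1},\qquad 0\le t\le Cn. \tag{10}$$
We have $Q-Q'\le\min\{Q,2r\sqrt Q\}$. If $\min\{r^2,Q\}\le cN$ with $c$ small, then $G+Q'\ge(G+Q)/2$, and (10) gives the first term.

In all cases, (10) bounds the log ratio by $C(k+1)\log\{1+CN/(k+1)\}=o(N)$. If $\min\{r^2,Q\}>cN$, this is $o(\min\{r^2,n\})$.

The same general bound gives $\Psi_0(Q)\ge e^{-o(N)}$, as $\Psi_0(0)=1$. By (A4b), $\Psi_k(Q)/\Psi_0(Q)\ge c^k(k!/N^k)^{1/2}\ge e^{-o(N)}$. ∎

**Lemma 7.** *Suppose $M\in\mathcal M$ and $\|\hat\eta_M\|_\infty\le A$. There is a constant $g_0\ge1$ such that, for $g\ge g_0$,*
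$$\Big|\log\frac{I_M(g)}{u^{k/2}e^{-uQ_M/2}}\Big|\le C\Big\{\frac{(k+1)^2}n+ku+Q_Mu^2\Big\}.$$

*Proof.* By the score equations, $\hat\ell_M-\ell(\hat\eta_M+x)=\sum_i\psi_i(x_i)$ for $x\in V_M$, where $\psi_i$ is the first order Taylor remainder of $-\ell_i$ at $\hat\eta_{M,i}$. By (A1), for bounded numbers $c_i$,
$$\psi_i(t)=\hat w_it^2/2+c_it^3+O(t^4e^{C|t|}),\qquad\psi_i(t)\ge c\min\{t^2,|t|\}.$$
Take orthonormal coordinates $\theta\in\mathbb R^{k+1}$ for the weighted inner product, and write $\hat w_i^{1/2}x_i=h_i^{1/2}e_i^T\theta$ with unit vectors $e_i$. Then $\sum_ih_ie_ie_i^T=I$ and $\sum_ih_i=k+1$. Also $0<h_i\le C(k+1)/n$, so $\sum_ih_i^2\le C(k+1)^2/n$.

For the lower bound, write (3) as an expectation over a standard normal $\theta$ and apply Jensen's inequality. The cubic terms have mean zero, and $q_M(\hat\eta_M+x)$ has mean $Q_M+k$. Hence
$$I_M(g)\ge g^{-k/2}\exp\Big\{-\frac{Q_M+k}{2g}-C\sum_ih_i^2\Big\}.$$

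For the upper bound we use the geometric Brascamp–Lieb inequality (Ball, 1989). For $h_i,e_i$ as above and integrable $f_i\ge0$, it states that
$$\int\prod_if_i(e_i^T\theta)^{h_i}\,d\theta\le\prod_i\Big(\int f_i\Big)^{h_i}.$$
Let $\eta^c$ be $\hat\eta_M$ minus its weighted mean. Then $q_M(\hat\eta_M+x)\ge Q_M+2\sum_i\hat w_i\eta_i^cx_i$. So the integrand in (3) is at most $e^{-Q_M/(2g)}\prod_if_i(e_i^T\theta)^{h_i}$, where
$$f_i(t)=e^{-\phi_i(t)+\tau_it},\qquad\phi_i(t)=\frac{\psi_i\big(t\sqrt{h_i/\hat w_i}\big)}{h_i},\qquad\tau_i=-\frac{\eta_i^c}g\sqrt{\frac{\hat w_i}{h_i}}.$$

Drop the index $i$. We have $\phi(t)\ge c\min\{t^2,|t|/\sqrt h\}$. For a bounded number $c'$,
$$\big|e^{-\phi(t)}-e^{-t^2/2}(1-c'\sqrt h\,t^3)\big|\le Ch(t^4+t^6)e^{-c\min\{t^2,|t|\}}.$$
For $|t|\le h^{-1/2}$ this follows from Taylor's theorem. For larger $|t|$ it follows from $\max\{1,\sqrt h|t|^3\}\le ht^4$. Therefore $\int e^{-\phi}=\sqrt{2\pi}+O(h)$ and $\int te^{-\phi}=O(\sqrt h)$.

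If $g_0$ is large, then $|\tau|\sqrt h\le C/g_0$ is small, so $|\tau t|\le\phi(t)/2+C\tau^2$. Using $e^y\le1+y+y^2e^{|y|}$, we get
$$\int f\le\sqrt{2\pi}+C\big(h+\sqrt h|\tau|+\tau^2e^{C\tau^2}\big)\le\sqrt{2\pi}\,e^{C(h+\tau^2)}.$$
Since $\sum_ih_i\tau_i^2=Q_M/g^2$, it follows that
$$I_M(g)\le g^{-k/2}\exp\Big\{-\frac{Q_M}{2g}+\frac{CQ_M}{g^2}+C\sum_ih_i^2\Big\}.$$
Finally, for $g\ge1$, the logarithms of $g^{-k/2}e^{-Q_M/(2g)}$ and $u^{k/2}e^{-uQ_M/2}$ differ by at most $ku+Q_Mu^2$. ∎

**Lemma 8.** *For both versions of $\Theta_M$ and all $M\in\mathcal M$,*
$$\Theta_M\le\Psi_k(Q_T)\,e^{C(d+1)+E_M},\qquad E_M=\frac{C\|v_M\|^2}\Lambda+o(\|v_M\|^2)\,1\{\|v_M\|^2>cN\}. \tag{11}$$
*If $M\supset T$ and $k\le2\bar s$, the ratio of the two versions tends to one. If $M\supset T$ and $d\le1$, then $\Theta_M\asymp\Psi_k(Q_T)$.*

*Proof.* Write $v=v_M$.

*Step 1: CHIC.* Lemma 5 gives $\sqrt{Q_M}\ge\sqrt{Q_T}-C\|v\|$. By (A3),
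$$\frac{(k+1)\|v\|}{\sqrt N}\le\frac{\|v\|^2}\Lambda+\frac{2(\bar s^2+d^2)\Lambda}N=\frac{\|v\|^2}\Lambda+o(d+1).$$
So (11) follows from Lemma 6. Steps 2–4 treat the exact version.

*Step 2: bounded $g$.* Fix any $g_0\ge1$ and let $g<g_0$. Put $\Gamma=(\sqrt{Q_T}-C\|v\|)_+$. For $\eta=\hat\eta_M+x$ with $x\in V_M$, Lemmas 2 and 5 give
$$\ell(\eta)-\hat\ell_M\le-cH(\|x\|),\qquad q_M(\eta)^{1/2}\ge\Gamma-C\|x\|. \tag{12}$$
Since $\Gamma^2\le Cn$, the second bound implies $H(\|x\|)\ge c\Gamma^2-Cq_M(\eta)$. With a smaller $c$, depending on $g_0$, we obtain
$$\ell(\eta)-\hat\ell_M\le-cH(\|x\|)-c\Gamma^2+q_M(\eta)/(4g_0).$$
For fixed $\beta_M$, the integral of $e^{-cH(\|x\|)}$ over $\alpha$ is at most $C/\sqrt n$. Under (1), $q_M(\eta)\sim g\chi_k^2$. As $J_M\le Cn$, these facts give $I_M(g)\le C^{k+1}e^{-c\Gamma^2}$.

By (A4a) at $Q=0$, $\pi_k(g<g_0)\le C^{k+1}e^{-cG}$. So the range $g<g_0$ contributes at most $C^{k+1}e^{-c(G+\Gamma^2)}$ to $\Theta_M$. If $\|v\|^2\le cN$ with $c$ small, this is at most $e^{-cN}$, which by Lemma 6 is $o\{\Psi_k(Q)\}$ for regular $Q$. Otherwise it is at most $\Psi_k(Q_T)e^{o(N)}\le\Psi_k(Q_T)e^{o(\|v\|^2)}$. Both bounds are within (11).

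*Step 3: small models.* Call $M$ small if $k\le2\bar s$ and $\|v\|^2\le A\bar s\Lambda$. By Lemma 4, we may fix $A\ge1$ so that every $M\supset T$ with $k\le2\bar s$ is small. For small $M$, (7) gives $\|v\|_\infty\to0$. Lemma 5, used in both directions, gives
$$|\sqrt{Q_M}-\sqrt{Q_T}|\le C\|v\|, \tag{13}$$
so $Q_M$ is regular.

Integrate the bounds of Lemma 7 under $\mathbb E_{k,Q_M}$. For any fixed $B$, the error exponent is $o(1)$ on $u\le B(k+1)/N$. By (A4a), $\mathbb E_{k,Q_M}e^{c_1Nu}\le e^{C(k+1)}$ for some $c_1>0$. Enlarge $g_0$ so that the error exponent is at most $1+c_1Nu/2$ for $g\ge g_0$. Then
$$\mathbb E_{k,Q_M}\big[e^{1+c_1Nu/2};\,u>B(k+1)/N\big]\le e^{1+(C-c_1B/2)(k+1)}.$$
Let $n\to\infty$ and then $B\to\infty$, and use Step 2. This shows that $\Theta_M/\Psi_k(Q_M)\to1$ for small $M$. Step 1 then gives (11).

If $M\supset T$ and $d\le1$, then (13) gives $|Q_M-Q_T|\le C\sqrt{N\Lambda}$. By (10), $|\log\{\Psi_k(Q_M)/\Psi_k(Q_T)\}|\le C\bar s\sqrt{\Lambda/N}\to0$. This proves the last claim.

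*Step 4: other models.* If $M$ is not small, then either $d\ge k/2>\bar s$, or $k\le2\bar s$ and $\|v\|^2>\bar s\Lambda$. In both cases $k+1\le C(d+\|v\|^2/\Lambda)$, so (11) allows a factor $C^{k+1}$.

In a Euclidean orthonormal basis of $V_M$, the form $\sum_i\hat w_ix_i^2$ has trace at most $C(k+1)J_M/n\le C(k+1)$. By the arithmetic–geometric mean inequality, $d_Mx\le C^{k+1}dx$. By (12), the range $g\ge g_0$ therefore contributes at most
$$C^{k+1}\int_{V_M}e^{-cH(\|x\|)}\,\Psi_k\big\{(\sqrt{Q_T}-C\|v\|-C\|x\|)_+^2\big\}\,dx .$$
Apply Lemma 6, treating the cases $\|x\|\ge\|v\|$ and $\|x\|<\|v\|$ separately. The factor $\Psi_k\{\cdot\}$ is at most
$$\Psi_k(Q_T)\exp\big[C(k+1)+o\{H(\|x\|)\}+o(\|v\|^2)1\{\|v\|^2>cN\}\big].$$
Since $k\le n$, we have $\int_{V_M}e^{-cH(\|x\|)/2}dx\le C^{k+1}$. This proves (11). ∎

Proposition 2 follows from Lemmas 1, 4 and 8.

For local EB, $\Psi_0=1$ and, for $k\ge1$, $-2(\log\Psi_k)'(Q)=\min\{1,k/Q\}$. Also $\Psi_k(Q)=\{k/(eQ)\}^{k/2}$ for $Q\ge k$. Hence (A4b) and the outer bounds in (10) hold with $G=1$. The CHIC arguments use no other property of $\Psi_k$, so they apply to local EB.

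### A.5 Proof of Model Selection Consistency

We compare the maximized likelihood ratio with an integral of likelihood ratios that have mean one. Such integrals are classical (Robbins, 1970), and Rossell (2022) bounds posterior model probabilities through their expectations. To avoid losing a factor exponential in $s$, we integrate over a least favorable submodel, as in the theory of profile likelihood (Murphy and van der Vaart, 2000).

Let $M\in\mathcal M$ strictly contain $T$. By Lemma 2, $K(v)\ge cH(\|v\|)$ on $V_M$. For $z\in Z_M$, let $y(z)$ be the unique minimizer of $K$ on $z+V_T$. It is nonrandom and continuous in $z$. Put
$$F(z)=\max_{a\in V_T}\ell(\eta^*+z+a)-\hat\ell_T,\qquad\mathcal L(z)=\exp\{\ell(\eta^*+y(z))-\ell(\eta^*)\}.$$
Then $\mathbb E\mathcal L(z)=1$.

**Lemma 9.** *Fix $A$. Uniformly over $z\in Z_M$ with $\|y(z)\|^2\le Ad\Lambda$, we have $F(z)\le\log\mathcal L(z)+o(d)$. If $d=1$, then also $F(z)\ge\log\mathcal L(z)-o(1)$.*

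*Proof.* Write $y=y(z)$ and $\zeta=\nabla\ell(\eta^*+y)-\varepsilon+\nabla K(y)$. In the canonical case $\zeta=0$. In the non-canonical case $\zeta_i=\xi_iy_i+O(y_i^2)$. Splitting $y$ along $V_T\oplus Z_M$ and using (E3), we get
$$\|P\zeta\|\le C\sqrt{\bar sd\Lambda/n}\,\|y\|+C\sqrt{\bar s/n}\,\|y\|^2\le C\sqrt{\bar s/n}\;d\Lambda .$$
In both cases, (A3) gives
$$\|P\zeta\|^2+\|P\zeta\|\,\|\delta\|=o(d),\qquad(\bar s/n)\|P\zeta\|^2=o(1/\Lambda). \tag{14}$$

Since $P\nabla K(y)=0$, for $a\in V_T$ we have
$$\varphi_y(a):=\ell(\eta^*+y+a)-\ell(\eta^*+y)=(\varepsilon+\zeta)^Ta-\sum_ir_i(y_i,a_i).$$
Here $r_i(y_i,\cdot)\ge0$ is the first order Taylor remainder of $-\ell_i$ at $\eta_i^*+y_i$. Also
$$F(z)-\log\mathcal L(z)=\max\varphi_y-\varphi_0(\delta).$$
For $|a_i|\le1$,
$$r_i(0,a_i)-r_i(y_i,a_i)\le C|y_i|a_i^2. \tag{15}$$
If $|y_i|\le1$, this holds with absolute values, by the bound on third derivatives. If $|y_i|>1$, it holds because $r_i\ge0$.

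Let $a$ maximize $\varphi_y$, and put $\tilde a=a-\delta$. Lemma 2 gives $\|a\|\le C(\|P\varepsilon\|+\|P\zeta\|)$. By (7) and (14), $\|a\|_\infty^2+\|\tilde a\|_\infty^2=o(1/\Lambda)$. Lemma 2 also gives $\varphi_0(a)-\varphi_0(\delta)\le-c\|\tilde a\|^2$. By (15) and Cauchy–Schwarz,
$$\begin{aligned}\varphi_y(a)-\varphi_0(\delta)&\le-c\|\tilde a\|^2+\|P\zeta\|(\|\delta\|+\|\tilde a\|)+C\|y\|\big(\|\delta\|_4^2+\|\tilde a\|_\infty\|\tilde a\|\big)\\&\le\|P\zeta\|\,\|\delta\|+C\|P\zeta\|^2+C\|y\|\sqrt\rho+C\|y\|^2\|\tilde a\|_\infty^2=o(d).\end{aligned}$$

If $d=1$, then $\|y\|_\infty\to0$, so (15) holds with absolute values. Hence
$$\varphi_y(\delta)-\varphi_0(\delta)\ge-\|P\zeta\|\,\|\delta\|-C\|y\|\sqrt\rho=-o(1).$$ ∎

**Lemma 10.** *There are random variables $B_M\ge0$ with $\mathbb EB_M\le(C\Lambda)^{d/2}$ such that $e^{\hat\ell_M-\hat\ell_T}\le B_M$ on $\mathcal E_n$.*

*Proof.* Fix the data, and let $x$ be standard normal on $Z_M$. Its coordinate variances $\kappa_i$ sum to $d$ and are at most $Cm/n$. By (8) and Lemma 4,
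$$\mathbb E_x\{\hat\ell_M-\ell(\hat\eta_M+x)\}\le C\sum_i\kappa_i\{1+D_i(v_{M,i})\}\le Cd(1+m\Lambda/n)\le Cd.$$
So, for a large constant $C_1$, the set of $x\in Z_M$ with
$$\|x\|^2+\hat\ell_M-\ell(\hat\eta_M+x)\le C_1d$$
has Gaussian measure at least $1/2$. Its volume is then at least $(2\pi)^{d/2}/2\ge1$.

For $x$ in this set, let $z$ be the $Z_M$ component of $v_M+x$. The map $x\mapsto z$ is a translation, and $F(z)\ge\hat\ell_M-\hat\ell_T-C_1d$. Moreover,
$$D(v_M+x)\le\hat\varepsilon^T(v_M+x)+C_1d\le Cd\Lambda.$$
By (8), $K\{y(z)\}\le K(v_M+x)\le Cd\Lambda$. Hence $\|y(z)\|^2\le Ad\Lambda$ for a constant $A$. Lemma 9 now gives
$$e^{\hat\ell_M-\hat\ell_T}\le B_M:=C^d\int_{\{z\in Z_M:\ \|y(z)\|^2\le Ad\Lambda\}}\mathcal L(z)\,dz .$$
The domain of integration is nonrandom and lies in a $d$-dimensional ball of radius $C\sqrt{d\Lambda}$. That ball has volume at most $(C\Lambda)^{d/2}$. Since $\mathbb E\mathcal L(z)=1$, the lemma follows. ∎

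**Proof of Theorem 1, part 1.** Take also $t_n\le\min\{L,\log(1/\bar\Delta)\}$. Then $\Lambda\le2L$, so the last claim of Lemma 4 applies when $C_0$ is large.

Since $k=s+d-j$, (A4b) and (A5) give
$$\frac{\omega_k\Psi_k(Q_T)}{\omega_s\Psi_s(Q_T)}\le\frac{\omega_{s+d}}{\omega_s}\Big\{\frac{C(s+d)}N\Big\}^{d/2}e^{CjL}.$$
By (2), (9) and (11),
$$\frac{p(M\mid Y)}{p(T\mid Y)}\le C\,\frac{\omega_{s+d}}{\omega_s}\Big\{\frac{C(s+d)}N\Big\}^{d/2}e^{CjL}\,e^{\hat\ell_M-\hat\ell_T+E_M}. \tag{16}$$

Fix a large constant $A$, and bound the last exponential in (16) in two cases.

- If $\|v_M\|^2\le Ad\Lambda$, then $E_M\le Cd$. As $\hat\ell_M\le\hat\ell_{M\cup T}$, the exponential is at most $C^dB_{M\cup T}$. By Lemma 4, this case includes every $M\supsetneq T$. For $j\ge1$, it requires $d\ge d_j:=cjn\beta_{\min}^2/\Lambda$.
- If $\|v_M\|^2>Ad\Lambda$, use (9) and $E_M=o(\|v_M\|^2)$. The exponential is at most $e^{-c\|v_M\|^2}\le e^{-cjn\beta_{\min}^2}$.

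There are at most $\binom{p-s}dp^j$ models with given $(d,j)$. Put $S_0=1$ and $S_d=R_d\{C(s+d)\Lambda/N\}^{d/2}$ for $1\le d\le\min\{m,p-s\}$. Lemma 10 gives
$$\mathbb E[\mathcal O_n;\mathcal E_n]\le C\sum_{d\ge1}S_d+C\sum_{j=1}^se^{CjL}\Big\{e^{-cjn\beta_{\min}^2}\sum_{d\ge0}S_d+\sum_{d\ge d_j}S_d\Big\}. \tag{17}$$

We have $s+d\le\min\{\bar sd,2m\}$ and $\Lambda\le(1+t_n)\log(ep)$. By (A5),
$$S_d^{1/d}\le C\sqrt{1+t_n}\,\min\{\sqrt d\,\Delta,\bar\Delta\}\le\bar\Delta^{1/2}.$$
Hence $\sum_{d\ge1}S_d\le C\sqrt{t_n}\,\Delta$, $\sum_{d\ge0}S_d\le2$, and $\sum_{d\ge d_j}S_d\le2\bar\Delta^{d_j/2}$.

By (6) and the choice of $t_n$,
$$n\beta_{\min}^2\ge C_0L\max\{1,\Lambda/\log(1/\bar\Delta)\}.$$
So, for large $C_0$, the $j$th term in (17) is at most $4e^{-jL}$. Therefore
$$\mathcal O_n=O_P\{\sqrt{t_n}\,\Delta+1/(pN)\}.$$
This holds for every sufficiently slow $t_n\to\infty$, so it holds without the factor $\sqrt{t_n}$. ∎

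**Proof of Theorem 1, part 2.** Keep only the models $M_l=T\cup\{l\}$ with $l\notin T$, and let "ave" denote the average over these $l$. Lemmas 4 and 8 and (A4b) give
$$\mathcal O_n\ge cR\sqrt{\bar s/N}\;\operatorname{ave}_l\,e^{\hat\ell_{M_l}-\hat\ell_T}. \tag{18}$$
The average is at least one, which proves the first claim.

Now assume (A6). Put $\tilde z_l=z_l/(z_l^TWz_l)^{1/2}$, so that $\varrho_{ll'}=\tilde z_l^TW\tilde z_{l'}$. Let $\tau^2=\gamma'\log(ep)$, where $0<\gamma'\le\min\{\gamma,1\}$. Constants below do not depend on $\gamma'$.

Let $z=t\tilde z_l$ with $|t|\le\tau$, and let $y=y(z)$. As $\|z\|_\infty\to0$, we have $K(y)\le K(z)\le C\tau^2$. Hence $\|y\|\le C\tau$ and $\|y\|_\infty\le C\tau\sqrt{\bar s/n}$. Since $P\nabla K(y)=0$ and $\nabla K(y)_i=w_iy_i+O(y_i^2)$,
$$\|y-z\|\le C\|y\|_\infty\|y\|\le C\tau^2\sqrt{\bar s/n}. \tag{19}$$

Lemma 2 at $\hat\eta_{M_l}$ gives $F(t\tilde z_l)\le\hat\ell_{M_l}-\hat\ell_T-cH(|t-\hat t|)$ for some $\hat t$. Exponentiate, integrate over $t$, and apply the lower bound of Lemma 9. This yields
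$$\operatorname{ave}_l\,e^{\hat\ell_{M_l}-\hat\ell_T}\ge c\tau U,\qquad U=\operatorname{ave}_l\frac1{2\tau}\int_{-\tau}^\tau\mathcal L(t\tilde z_l)\,dt. \tag{20}$$

We have $\mathbb EU=1$, and we now bound $\mathbb EU^2$. The likelihood ratio of observation $i$ at the shift $y_i$ has mean one, and it equals $1+y_i\varepsilon_i+O(y_i^2)$ in $L^2$. So the product of the ratios at $y_i$ and $y_i'$ has mean
$$1+w_iy_iy_i'+O\{|y_iy_i'|(|y_i|+|y_i'|)\}.$$
By independence and (19),
$$\mathbb E\{\mathcal L(t\tilde z_l)\mathcal L(t'\tilde z_{l'})\}\le\exp\big\{\tau^2|\varrho_{ll'}|+C\tau^3\sqrt{\bar s/n}\big\}.$$
By (A6) and Jensen's inequality,
$$\mathbb EU^2\le e^{C\gamma'^{3/2}}\Big\{\operatorname{ave}_{l,l'}(ep)^{\gamma|\varrho_{ll'}|}\Big\}^{\gamma'/\gamma}\le e^{C\gamma'}.$$
Chebyshev's inequality gives $\Pr(U<1/2)\le4(e^{C\gamma'}-1)$.

By (18) and (20), $\mathcal O_n\ge c\sqrt{\gamma'}\,\Delta$ with probability at least $1-4(e^{C\gamma'}-1)-o(1)$. Since $\gamma'$ can be arbitrarily small, $\Delta=O_P(\mathcal O_n)$. ∎

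### A.6 Proof of Proposition 3

For the robust prior, $\Delta=p\sqrt{\log(ep)/n}\to0$, and Theorem 1 applies.

Now take the hyper-$g/n$ prior, for which $\Pr(g\le1/p)\ge c/(np)$. Lemmas 1–4 do not involve the prior, and we apply them with $t_n\le\log n$. For all $M$, they give $\|v_M\|^2\le Cp\Lambda$ and $\|v_M\|_\infty\le Cp\sqrt{\Lambda/n}$. Hence $\|v_M\|_3^3\to0$.

For CHIC, expand $\ell$ at $\hat\eta_M$. Since $\hat\eta_T$ is a constant vector,
$$2(\hat\ell_M-\hat\ell_T)=\sum_i\hat w_iv_{M,i}^2+o(1)\ge Q_M-o(1).$$
Restricting (4) to $g\le1/p$ gives $\Psi_k(Q_M)\ge ce^{-Q_M/2}/(np)$. Thus $p(Y\mid M)/p(Y\mid T)\ge c/(np)$.

For the exact version, write $\eta=\alpha\mathbf 1+x$, where $x$ has weighted mean zero. Under (1) with $g\le1/p$, the vector $x$ is centered normal with $\mathbb E\|x\|^2\le Cgk\le C$. For bounded $\alpha$, (A1) and Jensen's inequality give $\mathbb E_xe^{\ell(\alpha\mathbf 1+x)}\ge ce^{\ell(\alpha\mathbf 1)}$. Integrating over $|\alpha-\hat\alpha_T|\le n^{-1/2}$ and $g\le1/p$, we get
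$$p(Y\mid M)\ge ce^{\hat\ell_T}n^{-1/2}/(np).$$
By Lemma 2, $p(Y\mid T)\le Ce^{\hat\ell_T}n^{-1/2}$.

In both versions, $\mathcal O_n\ge c(2^p-1)/(np)$ on $\mathcal E_n$. This bound tends to infinity. ∎
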